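# Discovery Dimension: Characterizing Statement Discovery under User-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A private report can certify a statement only after something has proposed it. We ask which countable families of statements allow a well-supported statement to be *found* under approximate differential privacy. The answer comes from a game that involves no privacy. A proposer names statements and an opponent returns counterexamples, all of which must support one common statement. The *discovery dimension* $d$ is the number of counterexamples the opponent can force.

Suppose each of $n$ users holds an arbitrary finite set of records and supports a statement when all of those records do. If $d$ is finite, an $(\varepsilon,\delta)$-private mechanism finds a statement within $2^{2^{O(d)}}\varepsilon^{-1}\log(4n/\varepsilon\delta)$ users of the best-supported one, on every dataset. If $d$ is infinite, no mechanism with constant $\varepsilon$ and $\delta=o(n^{-2})$ guarantees any fixed positive support, even when some statement is supported by everyone. With one record per user, the same dimension characterizes discovery among families of finite Helly number.

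The results need no bound on VC or Littlestone dimension. The main tool converts any successful proposer into one whose proposal depends only on the set of records seen and changes a bounded number of times as that set grows. Our mechanism is information-theoretic.

## 1 Introduction

Systems that summarize confidential text make claims about records that the reader cannot inspect. Takahashi and Hiraoka [1] propose that each claim should carry a differentially private (DP) lower bound on its support. For a statement fixed in advance, they show that a margin of about $\varepsilon^{-1}\log(1/\beta)$ records is necessary and sufficient, where $\beta$ is the failure probability. Their mechanism takes its statements from a proposer that never sees the data. As they point out, it cannot report anything that this proposer misses.

This restriction is severe in an unbounded language. Even if every record mentions the same keyword, no data-independent list is guaranteed to contain that keyword. Keywords can be found by a private histogram. A general family of statements has no histogram structure, however, and one record may support infinitely many statements. We therefore ask:

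> For which families of statements can a private mechanism find a well-supported statement whenever one exists?

We show that the deciding property is whether a good statement can be reached by a bounded process of conjecture and refutation. Such a process is far from private, since each conjecture may disclose the counterexamples that produced it. Its existence nevertheless makes private discovery possible. At user level, its existence is also necessary.

**Contributions.**

1. We define the discovery dimension and prove a dichotomy for user-level privacy, where a user supports a statement if all of the user's records do. For every countable family, discovery either loses only logarithmically many users or cannot guarantee any constant support (Section 3).
2. We prove that private discovery implies a bound on how long proposals can be refuted. This holds for every countable family, at both record and user level (Section 4).
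3. We construct canonical proposals from any proposer with a finite counterexample bound. They yield a private discovery mechanism and a certified report (Section 5).
4. We apply the results to several families, including a discoverable one of infinite VC dimension (Section 6).

With one record per user, our characterization covers families of finite Helly number. For other families we obtain a necessary condition and a sufficient condition, and these do not match.

## 2 Related Work

**Private reporting and selection.** The certification step that we use is from [1]. Stable histograms and partition selection find frequent items in an unbounded vocabulary [2, 3]. The choosing mechanism [4] and sparse selection [5] handle families in which each record supports boundedly many candidates. Under pure DP, learning and optimization are characterized by data-independent random candidate lists [6], which correspond to the proposers of [1].

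**Private and online classification.** The closest result is that a binary class is privately learnable exactly when its Littlestone dimension is finite [7]. Proper learners with polynomial bounds appear in [8], and recent quantitative work includes [9, 10]. For such classes, these bounds depend on the dimension far better than ours.

The construction in [7] takes a point where two hypotheses disagree and guesses its label. In our setting a record has no opposite, and the family may have infinite VC dimension, so that argument is unavailable. Outside ordinary classification, online learnability can also fail to imply private learnability, as it does for list learning [11]. To our knowledge, no characterization was known for general statement families.

In the other direction, private learning implies online learning under pure DP [12], and under approximate DP for partial and multiclass classification [13]. Our lower bound follows [13] in reducing from the interior point problem [14] along a random branch. We replace its Ramsey theorem for trees by resampling within blocks, which removes the need for labels.

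**Queries, closures and canonical objects.** For labeled examples, our game is Angluin's learning with equivalence queries [15]. The role of Helly-type numbers in that model is developed in [16, 17]. Our construction is related in spirit to the max–min argument that extracts an invariant subgroup from a family of commensurable ones [18]. Our final selection step combines the exponential mechanism [19] with distance to instability [20]. Closures and a Helly property also occur in private language generation [21], where the goal is to output new members of an unknown language.

## 3 Private Discovery and the Discovery Dimension

Let $\mathcal X$ be any set of records and $\mathcal S$ a nonempty countable family of statements. We identify a statement $s$ with the set of records that support it. A set $G\subseteq\mathcal X$ is *consistent* if $G\subseteq s$ for some $s\in\mathcal S$. We write $G+z$ for $G\cup\{z\}$.

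**Datasets and mechanisms.** For $R=(r_1,\dots,r_n)\in\mathcal X^n$, let
$$N_s(R)=|\{i:r_i\in s\}|,\qquad f_s(R)=N_s(R)/n,\qquad \mathrm{OPT}(R)=\max_sN_s(R).$$
The dataset is *unanimous* if $\mathrm{OPT}(R)=n$. A mechanism $M$ outputs a statement or an abstention symbol $\bot$, which no record supports. It is $(\varepsilon,\delta)$-DP if
$$\Pr[M(R)\in E]\le e^\varepsilon\Pr[M(R')\in E]+\delta$$
for all events $E$ and all $R,R'$ that differ in one position. Its *coverage* is the infimum of $\mathbb E f_{M(R)}(R)$ over unanimous $R$.

**User-level discovery.** The model above is the *record level*. At *user level*, each position holds a finite set of records, of any size, which we call a batch. A batch supports $s$ if it is contained in $s$. This fits statements that assert a rule about everything a user contributes. User-level discovery for $\mathcal S$ is record-level discovery for the induced family $\mathcal S^\wedge$ on batches.

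**The dimension.** A *proposer* is a map $h$ from finite sequences of records to $\mathcal S$. A *run* of $h$ is a sequence $(z_1,\dots,z_\ell)$, possibly empty, with
$$z_i\notin h(z_1,\dots,z_{i-1})\qquad\text{for all }i\le\ell.$$
The *discovery dimension* $\dim(\mathcal S)$ is the least $d$ for which some proposer has no consistent run longer than $d$. It is infinite if there is no such $d$.

The *Helly number* of $\mathcal S$ is the least $k\ge1$ such that every inconsistent set, finite or infinite, has an inconsistent subset of size at most $k$. It is at most $\dim(\mathcal S)+1$. To see this, let $d=\dim(\mathcal S)$ be finite and fix an optimal proposer. An inconsistent set contains a counterexample to every proposal, so it contains a run of length $d+1$, and that run is inconsistent.

**Theorem 1 (Discovery dichotomy).** *Let $\mathcal S$ be a countable family and $d=\dim(\mathcal S)$. For each $\varepsilon>0$ there is $c_\varepsilon>0$, depending only on $\varepsilon$, such that the following hold for every $n$.*

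*(a) Suppose $d<\infty$ and $\varepsilon,\delta\in(0,1]$, and put $D=2^{d+1}$. At user level, and hence at record level, there is an $(\varepsilon,\delta)$-DP mechanism that on every $R$ outputs, with probability at least $1-\delta$, a statement $s$ with*
$$N_s(R)\ \ge\ \mathrm{OPT}(R)-t,\qquad t=\frac{42\,D\,2^D}{\varepsilon}\ln\frac{4n}{\varepsilon\delta}.$$

*(b) Suppose $d=\infty$, $\theta\in(0,1]$ and $\delta\le c_\varepsilon\theta^2/n^2$. Every user-level $(\varepsilon,\delta)$-DP mechanism has coverage less than $\theta$.*

*(c) Suppose $d=\infty$, the Helly number is $k<\infty$, and $\delta\le c_\varepsilon/(kn)^2$. Every record-level $(\varepsilon,\delta)$-DP mechanism has coverage less than $1-e^{-\varepsilon}/(4k)$.*

The two sides are far apart. Taking $\theta=1/(100n)$ in (b), with $\delta$ a small multiple of $n^{-4}$, gives a unanimous dataset on which the output is supported by no user at all with probability at least $0.99$.

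Call a family *privately discoverable* if it has $(1,n^{-3})$-DP mechanisms whose coverage tends to $1$ as $n\to\infty$.

**Corollary 1 (Characterization).** *For a countable family $\mathcal S$, the following are equivalent:*

1. *$\dim(\mathcal S)<\infty$;*
2. *$\mathcal S$ is privately discoverable at user level;*
3. *$\mathcal S$ is privately discoverable at record level and has finite Helly number.*

This follows from Theorem 1 and the bound on the Helly number above.

## 4 Privacy Limits on Discovery

We first show that a private mechanism limits what a randomized opponent can do. We then obtain such an opponent from large dimension. Proofs are in Appendix A.

### 4.1 Privacy Bounds the Length of Refutation

A family is *$\gamma$-refutable to depth $\Lambda$* if a randomized opponent can play as follows for $\Lambda$ rounds. In each round it receives a finite set $H\subseteq\mathcal S$ and draws a record from a finitely supported distribution. Two conditions must hold:

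- Conditionally on the past, each $s\in H$ fails to contain the new record with probability at least $\gamma$.
- The $\Lambda$ records always form a consistent set.

**Theorem 2 (Refutation bound).** *For each $\varepsilon>0$ there is $a_\varepsilon>0$ with the following property. Let a countable family be $\gamma$-refutable to depth $\Lambda$, and let $M$ be an $(\varepsilon,\delta)$-DP mechanism on $n$ records with coverage at least $\theta$. Put*
$$\theta'=\max\{e^{-\varepsilon}(\theta-\delta),\ 1-e^\varepsilon(1-\theta)-\delta\}.$$
*If $\xi>0$ satisfies $\theta'\ge1-\gamma+2\xi$ and $\delta\le a_\varepsilon\xi^2/n^2$, then*
$$n\ \ge\ a_\varepsilon\,\xi\,\log^*(\xi^3\Lambda).$$

The proof cuts the opponent's sequence into blocks and gives $M$ random records from a few of them. By privacy, the output also covers unseen records in those blocks. It cannot do equally well on later blocks. The last well-covered block therefore reveals a position between the earliest and latest blocks used, and such a position is hard to compute privately.

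### 4.2 Large Dimension Gives Long Refutations

**Theorem 3 (From dimension to refutation).**

*(i) If $\mathcal S$ has Helly number at most $k$ and $\dim(\mathcal S)\ge\Lambda$, then $\mathcal S$ is $(1/k)$-refutable to depth $\Lambda$.*

*(ii) If $\dim(\mathcal S)\ge\Lambda2^\Lambda$, then for every integer $j\ge1$ the family $\mathcal S^\wedge$ is $(1-2^{-j})$-refutable to depth $\lfloor\Lambda/j\rfloor$.*

Part (ii) needs no Helly assumption, because a large Helly number is itself an obstruction at user level. Theorems 2 and 3 give parts (b) and (c) of Theorem 1.

## 5 Discovery through Canonical Proposals

We now turn a proposer with a finite counterexample bound into a private mechanism. Proofs are in Appendix B.

### 5.1 Canonical Proposals

A proposer may reach different statements from different counterexamples in the same dataset, and each statement may identify the records behind it. The next theorem replaces these proposals by ones that rarely change.

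**Theorem 4 (Canonical proposals).** *Let $\dim(\mathcal S)\le d$ and $D=2^{d+1}$. One can assign to each consistent set $G$ a statement $\operatorname{can}(G)\supseteq G$ and a level $\phi(G)\in\{1,\dots,D\}$ such that, for consistent $G\subseteq G'$,*
$$\phi(G)\le\phi(G'),\qquad\text{and}\qquad\phi(G)=\phi(G')\ \Longrightarrow\ \operatorname{can}(G)=\operatorname{can}(G').$$

To construct it, enlarge $G$ by every record whose addition alone would not lengthen the longest run inside $G$. Repeat until nothing changes. On nested sets with equal longest runs, this enlargement *reverses* inclusion. The successive run lengths are therefore monotone in $G$ for a lexicographic order with alternating signs. The level of $G$ is its position in that order.

### 5.2 Private Selection

Set
$$b=2^D,\qquad Q=(n+1)^b,\qquad\zeta=\frac{\varepsilon\delta}{4},\qquad g=\Big\lceil2+\frac{16}{\varepsilon}\ln\frac Q\zeta\Big\rceil.$$
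For $I\subseteq[n]$, let $R_I=\{r_i:i\in I\}$. Call $I$ a *witness* for $s$ if $|I|\le b$, the set $R_I$ is consistent, and $\operatorname{can}(R_I)=s$. The mechanism has three steps.

1. For each $s$, let $u_s(R)$ be the smallest size of a set of positions meeting every witness for $s$, capped at $g$. If no such set exists, put $u_s(R)=g$.
2. Take as candidates the statements with $u_s(R)\ge1$. These are the statements that have a witness, so there are at most $Q$.
3. Output a candidate with probability proportional to $\exp(\varepsilon q_s(R)/8)$, where
$$q_s(R)=u_s(R)+\frac{N_s(R)}{2D}.$$

**Theorem 5 (Privacy and margin).** *Let $\dim(\mathcal S)\le d$ and $\varepsilon,\delta\in(0,1]$. This mechanism is $(\varepsilon,\delta)$-DP. On every $R$, with probability at least $1-\delta$, its output satisfies $N_s(R)\ge\mathrm{OPT}(R)-2Dg$.*

Applying Theorem 5 to $\mathcal S^\wedge$ gives Theorem 1(a). A margin of order $\varepsilon^{-1}\log(\varepsilon/\delta)$ is necessary even for a family with $d=1$ (Appendix B.4).

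### 5.3 From Discovery to a Certified Report

After discovering $s$, apply the filter of [1] with fresh noise. For $\beta\in(0,1/2)$, compute
$$L_s=f_s(R)+Z-\tau,\qquad Z\sim\mathrm{Lap}\Big(\frac1{n\varepsilon}\Big),\qquad\tau=\frac1{n\varepsilon}\ln\frac1{2\beta},$$
and emit $s$ with certificate $L_s$ if $L_s\ge\theta$.

**Corollary 2 (Certified discovery).** *Under the assumptions of Theorem 1(a), this procedure is $(2\varepsilon,\delta)$-DP. It emits a statement of support below $\theta$ with probability at most $\beta$. If any statement in $\mathcal S$ has support at least $\theta+t/n+2\tau$, it emits with probability at least $1-\beta-\delta$.*

The guarantee does not depend on the number of statements, on the size of the record universe, or on a proposal distribution.

## 6 Examples

| Family | Dimension | Discoverable at record level | Discoverable at user level |
|---|---|---|---|
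| Each record supports at most $c$ statements | $\le c$ | yes | yes |
| Nonzero polynomial identities from a $v$-dimensional space | $\le v-1$ | yes | yes |
| A default with named exceptions | $1$ | yes | yes |
| "The value is at most $a$" on $\mathbb N$ | $\infty$ | no | no |
| "The value is not $a$" on $\mathbb N$ | $\infty$ | yes | no |

**Keywords and identities.** In the first family, the first counterexample leaves at most $c$ possible statements, and each later one removes another. In the second, fix a $v$-dimensional space of rational polynomials, and let a point support $p\ne0$ if $p$ vanishes there. Propose any nonzero $p$ that vanishes on the counterexamples so far. Each counterexample lowers the dimension of the space of such polynomials.

**Infinite VC dimension.** Let the records be the natural numbers together with a symbol $w_A$ for each nonempty finite $A\subset\mathbb N$. The statements are $\mathbb N$ and the sets $A\cup\{w_A\}$. After proposing $\mathbb N$, one counterexample identifies the statement, so $d=1$. The VC dimension is infinite. No exception can be discarded, since each is the only statement of support above $1/2$ on some unanimous dataset.

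**Bounds and exclusions.** Any finite set of upper bounds is refuted by one large number. That family is $1$-refutable to every depth, so Theorem 2 applies at record level. For exclusions, a uniformly random $a\in[n]$ has record-level coverage at least $1-1/n$ without using the data. Yet every proposal has a counterexample and every finite set is consistent, so the dimension is infinite.

**Takeaway.** Discovery does not require finite VC dimension. The last family also shows that the Helly condition cannot be removed from Corollary 1.

## 7 Discussion and Limitations

**Scope of the characterization.** The user-level impossibility uses batches of unbounded size and the rule that all of a user's records must support the statement. At record level with infinite Helly number, Theorem 2 shows that discoverability requires bounded refutation depth for every $\gamma>0$. We do not know whether this condition is sufficient. The lower bounds also require $\delta$ to be a small multiple of $n^{-2}$.

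**Quantitative and computational cost.** The upper bound is doubly exponential in $d$, whereas the lower bound on $n$ grows as $\log^*d$. The hard instances are correspondingly enormous. Computing canonical proposals involves quantifying over the record universe, and we make no claim of efficiency.

## 8 Conclusion

Under user-level privacy with the support rule studied here, a countable family admits private discovery exactly when a proposer can reach an unrefuted statement after boundedly many counterexamples. For each such family, discovery loses only logarithmically many supporting users, and the result can then be certified. Whether a language supports private reporting of this kind can thus be decided from a game that does not mention privacy.

## Appendix A. Proofs for Section 4

We use two published results.

- **Interior points [14].** There is an absolute $c>0$ with the following property. Suppose a $(0.1,\delta)$-DP algorithm on $[T]^N$, with $\delta\le1/(50N^2)$, outputs on every input a value between the smallest and largest entries, inclusive, with probability at least $3/4$. Then $N\ge c\log^*T$.
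- **Subsampling [22].** Running an $(\varepsilon,\delta)$-DP algorithm on a uniformly random fraction $p$ of the positions, drawn without replacement, is $(\ln(1+p(e^\varepsilon-1)),\,p\delta)$-DP.

### A.1 Proof of Theorem 2

Since $\theta'\le1$, we have $\xi\le1/2$. Put
$$K=\lceil3/\xi\rceil\le4/\xi,\qquad T=\lfloor\sqrt{\xi^3\Lambda}\rfloor,\qquad L=\lceil\xi^{-2}\ln(20KT)\rceil.$$
If $T<15$, the conclusion holds for small enough $a_\varepsilon$, so assume $T\ge15$. Then $L\le2\xi^{-3}\ln(80T)\le\xi^{-3}T$, and hence $TL\le\Lambda$. We build an interior point algorithm on $[T]^{Kn}$.

**The sequence.** Without reading the input, run the opponent for $TL$ rounds to obtain $z_1,\dots,z_{TL}$. In round $j$, give it a finite set $H_j\supseteq H_{j-1}$, determined by the past, such that
$$\Pr[M(R)\in H_j\cup\{\bot\}]\ge1-\frac1{20K}\qquad\text{for all }R\in\{z_1,\dots,z_{j-1}\}^n.\tag{1}$$
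Such a set exists because $\mathcal S$ is countable and there are finitely many such $R$.

Split the rounds into consecutive blocks $B_1,\dots,B_T$ of length $L$. Let $w_x(s)$ be the fraction of $j\in B_x$ with $z_j\in s$. Say that $s$ *fits* block $x$ if $w_x(s)>1-\gamma+\xi$. The symbol $\bot$ fits no block.

**The algorithm.** Split the input positions into $K$ fixed groups of size $n$. For a group with entries $(x_1,\dots,x_n)$, draw $J_i$ uniformly from $B_{x_i}$, independently, and run $M$ on $R=(z_{J_1},\dots,z_{J_n})$. Output the largest index of a block fitted by any of the $K$ outputs, or $1$ if there is none.

Condition on the sequence and on the offsets of the $J_i$ within their blocks. Changing one input entry then changes one record in one call to $M$. The algorithm is therefore $(\varepsilon,\delta)$-DP.

**The output is not too small.** Fix the sequence and one group, and let $s=M(R)$. Put $p_i=\Pr[z_{J_i}\in s]$. Every possible $R$ is unanimous, so the average of the $p_i$ is at least $\theta$.

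Let $J_i'$ be an independent copy of $J_i$, and let $R^{(i)}$ be $R$ with its $i$th record replaced by $z_{J_i'}$. Then
$$\Pr[z_{J_i'}\in M(R^{(i)})]=p_i,\qquad p_i':=\Pr[z_{J_i'}\in M(R)]=\mathbb E\,w_{x_i}(s).$$
The datasets $R$ and $R^{(i)}$ differ in at most one position. Applying privacy conditionally on all the indices gives
$$p_i\le e^\varepsilon p_i'+\delta,\qquad1-p_i'\le e^\varepsilon(1-p_i)+\delta.$$
So $Y=\frac1n\sum_iw_{x_i}(s)$ has mean at least $\theta'\ge1-\gamma+2\xi$. Since $Y\le1$, it exceeds $1-\gamma+\xi$ with probability at least $\xi$. In that event $s$ fits some block $x_i$.

The groups are independent given the sequence. Hence the output is below the smallest input entry with probability at most $(1-\xi)^K\le e^{-3}<1/20$.

**The output is not too large.** Let $x^*$ be the largest input entry, and suppose $x^*<T$. Consider the output $s$ of one group. Its dataset uses only the first $x^*L$ records. By (1), $s\in H_{x^*L+1}\cup\{\bot\}$ except with probability $1/(20K)$.

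Given the history of the first $x^*L$ rounds, $s$ is independent of the later rounds. If $s\in H_{x^*L+1}$, then $s$ belongs to every later $H_j$. Each later record thus lies in $s$ with conditional probability at most $1-\gamma$. For $x>x^*$, the count $Lw_x(s)$ is stochastically dominated by $\mathrm{Bin}(L,1-\gamma)$. By Hoeffding's inequality, $s$ fits block $x$ with probability at most $e^{-2\xi^2L}\le1/(20KT)$.

A union bound over groups and blocks shows that the output exceeds $x^*$ with probability at most $1/10$.

**Conclusion.** The algorithm finds an interior point with probability at least $0.85$. Run it on a random subsample of $Kn$ out of $N=\lceil10e^\varepsilon\rceil Kn$ entries. The result is $(0.1,\delta)$-DP, and an interior point of the subsample is an interior point of the whole input.

We have $N\le44e^\varepsilon n/\xi$, so for small enough $a_\varepsilon$ the hypothesis gives $\delta\le1/(50N^2)$. Therefore $N\ge c\log^*T$. Since $\log^*T$ and $\log^*(\xi^3\Lambda)$ agree up to a constant factor, the theorem follows. $\square$

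### A.2 Proof of Theorem 3

**Part (i).** Let $\mathcal F_0$ be the collection of finite consistent sets, and define
$$\mathcal F_{j+1}=\{F\in\mathcal F_j:\text{ for every }s\in\mathcal S\text{ there is }z\notin s\text{ with }F+z\in\mathcal F_j\}.$$

We claim that $\emptyset\in\mathcal F_\Lambda$. If $F\in\mathcal F_j\setminus\mathcal F_{j+1}$, some statement $s$ has $F+z\notin\mathcal F_j$ for every $z\notin s$. Consider a proposer that names such an $s$ when its set of counterexamples is $F$. Along a consistent run, the largest $j$ with $F\in\mathcal F_j$ strictly decreases. If $\emptyset\notin\mathcal F_\Lambda$, every consistent run is therefore shorter than $\Lambda$, contrary to the assumption.

The opponent keeps its set of records $F$ in $\mathcal F_{j+1}$ when $j+1$ rounds remain. By definition, no statement contains $\{z:F+z\in\mathcal F_j\}$. This set therefore has an inconsistent subset of size at most $k$. The opponent draws uniformly from that subset, and every statement misses the draw with probability at least $1/k$. The final set lies in $\mathcal F_0$, so it is consistent.

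**Merging rounds.** Suppose $\mathcal S$ or $\mathcal S^\wedge$ is $\gamma$-refutable to depth $\Lambda$. Run $j$ consecutive rounds with the same $H$, and combine their records into one batch. This shows that $\mathcal S^\wedge$ is $(1-(1-\gamma)^j)$-refutable to depth $\lfloor\Lambda/j\rfloor$.

**Part (ii).** By merging, it suffices to treat $j=1$. Let $k=2^\Lambda$. If the Helly number is at most $k$, part (i) gives a $(1/k)$-refutation of depth $k\Lambda$. Merging $k$ rounds at a time finishes this case, since $1-(1-1/k)^k\ge1/2$.

Otherwise, there is an inconsistent set $U$ whose subsets of size at most $k$ are all consistent.

Suppose first that every finite subset of $U$ is consistent. Given $H$, the opponent returns a batch containing one element of $U\setminus s$ for each $s\in H$. This refutes every member of $H$ and can continue indefinitely.

In the remaining case, $U$ contains a minimal inconsistent finite set $W$, and $|W|>2^\Lambda$. Put $W_0=W$. In round $i$, choose a uniformly random $W_i\subseteq W_{i-1}$ of size $\lfloor|W_{i-1}|/2\rfloor$, and return the batch $W\setminus W_i$. Every statement omits some $w\in W$, and that $w$ lies in the batch with conditional probability at least $1/2$. Finally, $W_\Lambda\ne\emptyset$, so the union of the batches is a proper subset of $W$ and is consistent. $\square$

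### A.3 Proof of Theorem 1(b) and (c)

For (b), suppose the coverage is at least $\theta$. Take $\xi=e^{-\varepsilon}\theta/8$, and choose $j$ with $2^{-j}\le2\xi$. By Theorem 3(ii), $\mathcal S^\wedge$ is $\gamma$-refutable to every depth, with $\gamma=1-2^{-j}$. For small enough $c_\varepsilon$, we have $\delta\le\theta/2$ and $\delta\le a_\varepsilon\xi^2/n^2$. Then $\theta'\ge4\xi\ge1-\gamma+2\xi$. Theorem 2 gives $n\ge a_\varepsilon\xi\log^*(\xi^3\Lambda)$ for every $\Lambda$, which is impossible.

For (c), suppose the coverage is at least $1-e^{-\varepsilon}/(4k)$. Take $\gamma=1/k$ and $\xi=1/(4k)$. For small enough $c_\varepsilon$, we have $\delta\le1/(4k)$ and $\delta\le a_\varepsilon\xi^2/n^2$. Then $\theta'\ge1-1/(2k)=1-\gamma+2\xi$. Theorems 3(i) and 2 give the same contradiction. $\square$

## Appendix B. Proofs for Section 5

### B.1 Proof of Theorem 4

Fix a proposer $h$ with no consistent run longer than $d$. For any $G\subseteq\mathcal X$, let $\rho(G)$ be the supremum of the lengths of runs with all entries in $G$. The function $\rho$ is monotone under inclusion and is at most $d$ on consistent sets. For consistent $G$, define
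$$C(G)=\{z\in\mathcal X:\rho(G+z)=\rho(G)\}.$$

**$C(G)$ is a consistent superset of $G$.** The inclusion $G\subseteq C(G)$ is immediate. Let $(z_1,\dots,z_\ell)$ be a longest run in $G$. Any $z\notin h(z_1,\dots,z_\ell)$ extends this run, so $\rho(G+z)>\rho(G)$. Hence $C(G)\subseteq h(z_1,\dots,z_\ell)$.

**Reversal.** For consistent sets,
$$G\subseteq G'\ \text{ and }\ \rho(G)=\rho(G')\quad\Longrightarrow\quad C(G')\subseteq C(G).\tag{2}$$
Indeed, if $z\in C(G')$, then
$$\rho(G)\le\rho(G+z)\le\rho(G'+z)=\rho(G')=\rho(G).$$

**Iteration.** Put $G_0=G$, $G_{i+1}=C(G_i)$ and $k_i=\rho(G_i)$. The sets $G_i$ are consistent and increasing, so $0\le k_0\le k_1\le\dots\le d$.

If $k_i=k_{i+1}$, then (2) applied to $G_i\subseteq G_{i+1}$ gives $G_{i+2}\subseteq G_{i+1}$. The sets are therefore constant from $G_{i+1}$ onward. Consequently the sequence $(k_i)$ increases strictly and is then constant forever, and $(G_i)$ reaches a consistent limit $G_\infty$ after finitely many steps. Let $\operatorname{can}(G)$ be the first statement containing $G_\infty$ in a fixed enumeration of $\mathcal S$.

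The sequence $(k_i)$ is determined by its set of values, which is a subset of $\{0,\dots,d\}$. So at most $D=2^{d+1}$ sequences occur. Order them by comparing
$$(k_0,\,-k_1,\,k_2,\,-k_3,\dots)$$
lexicographically, and let $\phi(G)$ be the position of the sequence of $G$ in this order.

**Comparison.** Let $G\subseteq G'$ be consistent, and write $G_i'$ and $k_i'$ for the quantities belonging to $G'$. If $k_j=k_j'$ for all $j<i$, repeated use of (2) gives
$$G_i\subseteq G_i'\quad\text{for even }i,\qquad G_i\supseteq G_i'\quad\text{for odd }i.\tag{3}$$

Suppose the two sequences first differ at index $i$. By (3), $k_i<k_i'$ if $i$ is even and $k_i>k_i'$ if $i$ is odd. In both cases $\phi(G)<\phi(G')$.

Suppose they never differ. Then $\phi(G)=\phi(G')$, and (3) holds for every $i$. Taking a large even and a large odd index gives $G_\infty=G_\infty'$. Hence $\operatorname{can}(G)=\operatorname{can}(G')$. $\square$

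### B.2 Proof of Theorem 5

**A stable, nearly optimal candidate.** We show that every $R$ has a statement $s^*$ with
$$u_{s^*}(R)=g,\qquad N_{s^*}(R)\ge\mathrm{OPT}(R)-Dg.\tag{4}$$

Let $A_0\subseteq[n]$ be the positions supporting some fixed optimal statement. For $A\subseteq A_0$, define
$$\Phi(A,m)=\max\{\phi(R_I):I\subseteq A,\ |I|\le m\}.$$
Put $m_j=2^{D-j}$, and start at $j=0$. If some set $B$ of at most $g$ positions satisfies
$$\Phi(A_j\setminus B,\,m_{j+1})<\Phi(A_j,\,m_j),$$
put $A_{j+1}=A_j\setminus B$ and continue. The values $\Phi(A_j,m_j)$ strictly decrease within $\{1,\dots,D\}$, so the process stops at some $j\le D-1$. At that point $m_{j+1}\ge1$ and $|A_j|\ge\mathrm{OPT}(R)-Dg$.

Let $\phi^*=\Phi(A_j,m_j)$. Call $I\subseteq A_j$ a *top set* if $|I|\le m_{j+1}$ and $\phi(R_I)=\phi^*$. Because the process stopped, every set of at most $g$ positions is disjoint from some top set.

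If $I$ and $I'$ are top sets, then $|I\cup I'|\le m_j$. Monotonicity of $\phi$ and the definition of $\phi^*$ give $\phi(R_{I\cup I'})=\phi^*$. By Theorem 4,
$$\operatorname{can}(R_I)=\operatorname{can}(R_{I\cup I'})=\operatorname{can}(R_{I'}).$$
So all top sets are witnesses for a single statement $s^*$, and $u_{s^*}(R)=g$.

For a top set $I$ and any $i\in A_j$, we also have $|I+i|\le m_j$. The same argument gives $s^*=\operatorname{can}(R_{I+i})$, which contains $r_i$. Thus every position in $A_j$ supports $s^*$, proving (4).

**Unlikely candidates.** Write $o=\mathrm{OPT}(R)/(2D)$. By (4), $q_{s^*}(R)\ge o+g/2$. There are at most $Q$ candidates, so those of score at most $o+1$ have total probability at most
$$Q\exp\Big(-\frac\varepsilon8\Big(\frac g2-1\Big)\Big)\le\zeta.\tag{5}$$

A candidate with $N_s(R)<\mathrm{OPT}(R)-2Dg$ has score less than $g+(o-g)=o$. This proves the accuracy claim. A candidate with $u_s(R)=1$ has score at most $o+1$, so these candidates are also covered by (5).

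**Privacy.** Let $R$ and $R'$ differ at position $i$. They have the same witnesses among sets avoiding $i$. So if $B$ meets every witness for $s$ in $R$, then $B+i$ meets every witness for $s$ in $R'$, and symmetrically. It follows that
$$|u_s(R)-u_s(R')|\le1,\qquad|q_s(R)-q_s(R')|\le2.$$

A statement that is a candidate for only one of the two datasets has $u_s=1$ on that dataset. By (5), such statements have total probability at most $\zeta$ under either dataset. The two weights of a common candidate are within a factor $e^{\varepsilon/4}$.

Let $W$ and $W'$ be the total weights under $R$ and $R'$. Summing over common candidates gives $(1-\zeta)W'\le e^{\varepsilon/4}W$. Hence, for every event $E$,
$$\Pr[M(R)\in E]\ \le\ \zeta+\frac{e^{\varepsilon/2}}{1-\zeta}\Pr[M(R')\in E]\ \le\ \delta+e^\varepsilon\Pr[M(R')\in E],$$
where we used $(1-\zeta)^{-1}\le e^{2\zeta}\le e^{\varepsilon/2}$. $\square$

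### B.3 Proofs of Theorem 1(a) and Corollary 2

A batch that fails to support a proposal contains a record that fails to support it. Passing one such record to a proposer for $\mathcal S$ shows that $\dim(\mathcal S^\wedge)\le\dim(\mathcal S)$. Apply Theorem 5 to $\mathcal S^\wedge$. With $\ell=\ln(4n/(\varepsilon\delta))\ge1$ and $b\ge4$,
$$2Dg\le2D\Big(3+\frac{16(b+1)\ell}{\varepsilon}\Big)\le\frac{42Db\ell}{\varepsilon}=t.$$
This proves Theorem 1(a).

In Corollary 2, privacy follows by composition. The noise $Z$ is independent of $s$, and $\Pr[Z>\tau]=\Pr[Z<-\tau]=\beta$. Emitting a statement with $f_s(R)<\theta$ requires $Z>\tau$. If some statement has support at least $\theta+t/n+2\tau$, then $f_s(R)\ge\theta+2\tau$ except with probability $\delta$. In that case $s$ is emitted unless $Z<-\tau$. $\square$

### B.4 The Logarithmic Margin Is Necessary

This is the standard group-privacy argument for histograms. Let $\mathcal S$ consist of the singletons of $\mathbb N$, so that $d=1$, and let $\varepsilon,\delta\in(0,1]$. Suppose an $(\varepsilon,\delta)$-DP mechanism attains margin $t$ with probability at least $1/2$ on every dataset, and suppose $j=\lfloor t\rfloor+2\le n$.

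Start with $n$ distinct records. Choose a new record $z$ such that $\{z\}$ is output on this dataset with probability at most $\delta$. After replacing $j$ records by $z$, the statement $\{z\}$ is the only acceptable output. Group privacy gives
$$\frac12\le e^{j\varepsilon}\delta+\frac{e^{j\varepsilon}-1}{e^\varepsilon-1}\,\delta\le\frac{2\delta e^{j\varepsilon}}{\varepsilon}.$$
Therefore $t\ge\varepsilon^{-1}\ln(\varepsilon/(4\delta))-2$. $\square$
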